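\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\proof}{\noindent\textit{Proof. }}
\newcommand{\ideaproof}{\noindent\textit{Idea of the proof }}
\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}
\newcommand{\TKS}{T_{\mathrm{KS}}}
\newcommand{\THe}{T_{\mathrm{H}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\phase}[1]{\smallskip\noindent\underline{#1}}

\title{\textbf{The Sharp Time Threshold for Community Detection with Short
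Messages in Sparse Dynamic Random Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long the nodes of a dynamic random network need to find their
communities when they can only exchange short messages. The framework is the
dynamic \emph{Planted Partition Model}: $n$ nodes form a fixed number $k$ of
hidden communities of equal size and, independently at each time step, two
nodes are linked with probability $p$ inside a community and $q<p$ across
communities. We assume that $p$ and $p-q$ are $n^{-1+o(1)}$ and that the nodes
know the parameters.

With messages of $n^{o(1)}$ bits that travel one hop per step, the optimal time
to label all nodes correctly with probability $1-o(1)$ is
\[
(1+o(1))\left(\frac{\ln n}{\ln(1+\kappa)}+\frac{\ln n}{D}\right),\qquad
\kappa=\frac{n(p-q)^2}{k(p+(k-1)q)},\quad D=\frac nk(\sqrt p-\sqrt q)^2 .
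\]
The first term is also the sharp threshold for doing better than a random
guess. The upper bound uses anonymous nodes and $O(\log\log n)$-bit messages.
The lower bound is unconditional, and it allows identifiers, shared randomness,
and unlimited memory and computation. For constant $np>nq>0$, the second term
alone suffices for a central observer, so short messages cost a factor of at
least $3/2$.
\end{abstract}

\section{Introduction}

In an opportunistic network, two devices communicate only when their owners
happen to meet, and members of a social group meet more often than strangers
do. The contacts thus play two roles. They are the only evidence about the
communities, and they are the only channel through which this evidence can be
pooled. In this paper we compute, to first order, how long the pooling takes
when a contact carries few bits.

\head{The Static Model: Centralized Thresholds.}
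In the Planted Partition Model, the node set $V=[n]$ is split uniformly at
random into $k\ge2$ communities $V_1,\dots,V_k$ of size $n/k$. We write
$\sigma(v)=i$ for $v\in V_i$. Each edge $\{u,v\}$ is present independently with
probability $p_{uv}$, which is $p$ if $\sigma(u)=\sigma(v)$ and $q$ otherwise.
Let
\[
d=\frac nk\,(p+(k-1)q),\qquad \eps=\frac{p-q}{p+(k-1)q},\qquad
\kappa=\eps^2d,\qquad D=\frac nk(\sqrt p-\sqrt q)^2 .
\]
Here $d$ is essentially the average degree, and $\kappa$ is the
\emph{Kesten--Stigum} signal-to-noise ratio. For two communities and constant
degree, one can beat a random guess exactly when $\kappa>1$
\cite{DKMZ,Mas,MNS1,MNS2}. At logarithmic degree, the threshold for recovering
the whole partition is $D=\ln n$ \cite{ABH,AS,MNS3}.

\head{The Dynamic Planted Partition Model.}
We use the model of Clementi, Di Ianni, Gambosi, Natale and Silvestri
\cite{CDGNS}. The partition is drawn once and, given the partition, an
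independent \emph{snapshot} of the graph is drawn at each time step. The nodes
share a clock and talk to their current neighbors. Throughout, $k$ is fixed,
$n\to\infty$, and
\begin{equation}\label{eq:range}
0\le q<p,\qquad np\le n^{o(1)},\qquad n(p-q)\ge n^{-o(1)} .
\end{equation}
This range includes constant, polylogarithmic and inverse polylogarithmic
degrees. The ratio $p/q$ may tend to $1$, be constant, or be infinite.

Each node $v$ has to output a label $Z(v)$. The number of \emph{errors} of $Z$
is the minimum, over distinct labels $\ell_1,\dots,\ell_k$, of the number of
nodes with $Z(v)\ne\ell_{\sigma(v)}$. A labeling without errors is \emph{good}.
An event holds \emph{a.a.s.} if its probability tends to $1$.

In a \emph{$B$-bit protocol}, nodes have distinct identifiers, know $n,k,p,q$,
and have unlimited memory, computation, and private and shared randomness. At
each step, the endpoints of each edge learn each other's identifiers and
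exchange at most $B$ bits, possibly interactively. The exchange depends only on
what the two nodes knew when the step began, so information moves one hop per
step.

\head{Distributed Protocols.}
The label propagation protocol of \cite{CDGNS} finds a good labeling in
$O(\max\{\log n,\log n/(np)\})$ steps when $p/q\ge n^{b}$ for a constant $b>0$.
The lower bound given there comes from isolated nodes. Smaller ratios were
later handled by linear dynamics. Becchetti et al.\ analyzed averaging in
synchronous \cite{BCNPT} and opportunistic \cite{BCM} networks. Mallmann-Trenn,
Musco and Musco \cite{MMM} adapted Oja's algorithm to a sequential version of
our model with two communities. For constant $p/q$, they obtain a good labeling
after polylogarithmically many contacts per node. These works do not identify
the optimal time, and we know of no published lower bound in this model that
depends on the message length.

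Other work on block models with a time dimension concerns centralized inference
\cite{ADL,GZCMP}, streaming algorithms with local updates \cite{Wu}, and
reachability \cite{BLP}.

\head{Our Contribution.}
Define
\[
\TKS=\frac{\ln n}{\ln(1+\kappa)}\qquad\text{and}\qquad \THe=\frac{\ln n}{D}.
\]
Under (\ref{eq:range}), both are at most $n^{o(1)}$, and $\TKS\to\infty$.

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:range}). Anonymous nodes that know $n,k,p,q$ and send
$O(\log\log n)$-bit messages can a.a.s.\ compute
\begin{itemize}
\item[(a)] a labeling with $o(n)$ errors in $(1+o(1))\TKS$ steps;
\item[(b)] for any fixed $s\in(0,1)$, a labeling with at most $n^{1-s+o(1)}$
errors in $(1+o(1))\TKS+s\THe$ steps;
\item[(c)] a good labeling in $(1+o(1))(\TKS+\THe)$ steps.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume (\ref{eq:range}), and fix $\beta\in(0,1)$ and $s_1,s_2\in(0,1-\beta)$.
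For every $n^\beta$-bit protocol, the following hold a.a.s.
\begin{itemize}
\item[(a)] If it stops within $s_1\TKS$ steps, it makes at least
$(1-1/k-o(1))n$ errors.
\item[(b)] If it stops within $s_1\TKS+s_2\THe$ steps, it makes at least
$n^{1-s_2-o(1)}$ errors.
\end{itemize}
\end{theorem}

For $n^{o(1)}$-bit messages we may take $\beta$ arbitrarily small, and the two
theorems match. Until about time $\TKS$, no protocol beats a random guess. At
about that time almost all nodes can be labeled. From then on, the optimal
number of errors decays at exponential rate $D$ per step, and it reaches zero
at about time $\TKS+\THe$.

Suppose that $np>nq>0$ are constants, and consider an observer who applies
\cite{AS} to the union of the snapshots. This observer makes $o(n)$ errors
after any unbounded number of steps, and none after $(1+o(1))\THe$ steps. The
price of short messages is therefore the additive delay $\TKS$. Since
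\[
\frac{\TKS}{\THe}\ \ge\ \frac D\kappa\ =\ \frac{p+(k-1)q}{(\sqrt p+\sqrt q)^2}
\ \ge\ \frac12 ,
\]
the slowdown factor $1+\TKS/\THe$ is at least $3/2$. It tends to $1+k/4$ as
$nq$ approaches $np$. In Section~\ref{sec:long} we show that the threshold does
not extend, over the whole range (\ref{eq:range}), to $n^\beta$-bit messages
for any fixed $\beta>0$.

\subsection{Overview}

Suppose that each node holds a weak hint about its community, and that the
hints are conditionally independent. In one step, a node keeps its own hint and
sees about $d$ more. Each of these is worth a fraction $\eps^2$ of its own, as
in broadcasting on trees \cite{EKPS}. So the information per node is multiplied
by $1+\kappa$. Random symmetry breaking supplies information of order $1/n$,
and $\TKS$ is the time it takes to reach order $1$.

Our protocol attains this rate by a linear iteration from random values,
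followed by a majority vote. This plan comes from \cite{BCNPT,MMM}, and the
final vote appears already in \cite{CDGNS}. Amplifying a small bias before
voting is also the method of \cite{FHK} for noisy broadcast. The difficulty
here is to lose only a factor $1+o(1)$, although the useless global mean grows
faster than the signal.

The main work is the lower bound, because the hints of a general protocol are
far from independent. When $\eps$ is small, the early snapshots determine most
of the partition, and they can influence every node, long before time $\TKS$.
The nodes together can also store the whole history. So neither locality nor
total memory is an obstacle.

We instead bound what any \emph{fixed} function of a node's view can predict,
with failure probability $\exp(-n^{\Omega(1)})$. The key lemma
(Lemma~\ref{lem:two}) shows that predictive power is almost subadditive when
two views are combined. Its proof turns a predictor on pairs of views into
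predictors on single views, by hard-wiring a few sample views. Views are short,
so we can afford a union bound over \emph{all} possible samples. Dependence
between the views then plays no role. The sampling step is Maurey's empirical
method \cite{Pis}, and reductions of this form are familiar from hardness
amplification \cite{GNW,MPV}. The point here is that $n^{o(1)}$ samples give a
$1+o(1)$ \emph{multiplicative} loss, even when the predictive power is
polynomially small.

\section{The Protocol: Formal Description}\label{sec:protocol}

The protocol has four phases, grouped into two stages. Its parameters are
\[
\omega=\left(\frac{\ln n}{\ln(e/\eps)}\right)^{1/9},\quad
K_0=\left\lceil\frac{\omega^8}{\kappa}\right\rceil,\quad J=K_0\kappa,\quad
K_1=\left\lceil\frac1{\eps d}\right\rceil,\quad
L=\left\lfloor\frac{\ln n}{4\ln(1+\eps d)}\right\rfloor .
\]
By (\ref{eq:range}), $\omega$ and $L$ tend to infinity. At each step, each node
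also counts itself as a neighbor with probability $p_{vv}=p$, using a private
coin. Thus $\sum_u p_{uv}=d$ exactly.

\medskip\noindent\textbf{Stage I: Amplification}

\smallskip\noindent
Each node $v$ stores a real value $x_v$. All communication in this stage uses
the following procedure.

\head{Procedure {\sc collect}$(K)$.}
The values stay fixed for $K$ steps. At each step, each node sends each
neighbor an independent unbiased rounding of its value to one of the two
adjacent points of the grid $\{0\}\cup\{\pm(1+1/\ln n)^j/n: j=0,1,\dots\}$.
Node $v$ computes the sum $S_v$ of all the numbers it receives.

\smallskip
A node whose value is outside $[-n^2,n^2]$ stays silent, so messages have
$O(\log\log n)$ bits. We analyze the process without this exception, and we
show that a.a.s.\ it never applies.

An \emph{$(\alpha,K)$-update} runs {\sc collect}$(K)$ and then sets
$x_v\leftarrow x_v+\alpha S_v$. If the $r$-th update has parameters
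$(\alpha_r,K^{(r)})$, we define $\Lambda_0=U_0=1$ and
\[
\Lambda_r=\Lambda_{r-1}\bigl(1+\alpha_rK^{(r)}\eps d\bigr),\qquad
U_r=U_{r-1}\bigl(1+(1+\omega^{-1/2})\,\alpha_r^2K^{(r)}d\bigr).
\]
These numbers are deterministic, and every node can compute them. They track
the amplitude of the signal and the variance of the noise.

\phase{Phase 1: Symmetry Breaking.}
Each node draws $x_v$ independently from $N(0,1)$. The nodes then perform one
$(\omega/(K_0\eps d),K_0)$-update.

\phase{Phase 2: Linear Growth.}
The nodes repeat $(\eps,1)$-updates, which we call \emph{growth updates}. If
$\eps\le1-1/\ln^2n$, we say that \emph{centering is on}. In that case every
$L$-th growth update is followed by a \emph{centering update}, with parameters
$(-1/(K_1d),K_1)$. The phase ends after the first update $\tau$ such that
$\Lambda_\tau^2\ge nU_\tau/\omega$.

\smallskip
For $x\in\mathbb R^V$, let $\|x\|^2=\frac1n\sum_vx_v^2$. Define orthogonal
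projections $\Pi_0,\Pi_1,\Pi_2$ as follows: $\Pi_0$ replaces each entry by the
global mean, $\Pi_0+\Pi_1$ replaces it by the mean of its community, and
$\Pi_2=I-\Pi_0-\Pi_1$. Let $x^{r}$ be the vector of values after $r$ updates,
and put
\[
\bar y=\frac{\sqrt n}{\Lambda_\tau}\left(\eps^{-1}\Pi_0x^\tau+\Pi_1x^\tau\right),
\qquad
y^*=\begin{cases}\sqrt n\,\Pi_1x^0&\text{if centering is on,}\\
\sqrt n\,(\Pi_0+\Pi_1)x^0&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:growth}
Phases 1 and 2 take at most $(1+o(1))\TKS$ steps, and a.a.s.\ all values stay
in $[-n^2,n^2]$. Moreover, $\E\|\bar y-y^*\|^2=O(\omega^{-2})$ and
$\E\|x^\tau\|^2=O(\omega\Lambda_\tau^2/n)$.
\end{theorem}

\ideaproof (see App.~\ref{app:growth}).
A growth update multiplies both the amplitude of the signal and the variance of
the noise by about $1+\kappa$. A centering update removes the global mean, and
such updates are rare enough to cost little. Phase 1 makes the initial signal
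dominate all later fluctuations. \qed

\phase{Phase 3: Reading the Labels.}
Let $R$ be the least odd integer with $R\ge1+4\ln(1/\eps)/\ln J$. The nodes run
{\sc collect}$(K_0)$ $R$ times without changing their values. Each run gives
node $v$ the estimate $\sqrt n\,S_v/(\Lambda_\tau K_0\eps d)$. Let $y_v$ be the
median of these estimates. Node $v$ takes the label
$z_v=\lfloor\omega^{1/4}y_v\rfloor$ if this lies in $[-\omega,\omega]$, and
$z_v=0$ otherwise.

\begin{theorem}\label{thm:read}
Phase 3 takes $o(\TKS)$ steps, and a.a.s.\ the labeling $z$ has at most
$\eps n/\omega$ errors.
\end{theorem}

The proof is in App.~\ref{app:read}. The factor $\eps$ matters: it prevents an
imbalance between the label classes from outweighing the signal in the vote
that follows.

\medskip\noindent\textbf{Stage II: Voting}

\phase{Phase 4: Majority Rule.}
For $T$ steps, each node $v$ sends $z_v$ to its neighbors. It then outputs the
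label it has received most often, breaking ties toward the smallest label.

\begin{theorem}\label{thm:vote}
Given any $z$ with at most $\eps n/\omega$ errors, the expected number of
errors in the output is at most
$(2\omega+1)\,n\exp\bigl(-(1-O(\omega^{-1/2}))DT\bigr)$.
\end{theorem}

The proof is in App.~\ref{app:vote}.

\medskip\noindent\textbf{Overall Completion Time: Proof of
Theorem~\ref{thm:upper}}

\smallskip\noindent
Part (a) follows from Theorems~\ref{thm:growth} and~\ref{thm:read}. For (b),
apply Theorem~\ref{thm:vote} with $T=\lceil s\THe\rceil$ and use Markov's
inequality. For (c), take $T=\lceil(1+\omega^{-1/4})\THe\rceil$. The bound in
Theorem~\ref{thm:vote} is then at most
$3\omega\exp(-\ln n/(2\omega^{1/4}))=o(1)$. Rounding $T$ up costs at most one
step, which is $o(\TKS)$. \qed

\section{The Lower Bound: Formal Description}\label{sec:lower}

Fix an $n^\beta$-bit protocol, and condition on all its random bits. Our bounds
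are uniform over the resulting deterministic protocols. Choose a constant
$\beta'$ with $\beta<\beta'<1-\max\{s_1,s_2\}$, and set
\[
t_1=\lceil s_1\TKS\rceil,\qquad t_2=\lfloor s_2\THe\rfloor,\qquad
m=n^{\beta'},\qquad \Delta=\lceil6np+\ln^2n\rceil .
\]
By adding idle steps, we may assume that the output is produced at time $t_1$
in part (a), and at time $t_1+t_2$ in part (b).

\head{Views.}
We let a node ignore any step in which it has more than $\Delta$ neighbors. By
Lemma~\ref{lem:poisson}, a.a.s.\ this changes nothing. The \emph{view} $X_v^t$
of $v$ at time $t$ consists of its identifier and its record of past contacts:
times, partners and transcripts. Up to time $t_1+t_2$, all views belong to a
fixed set $\cX$ with $\ln|\cX|\le n^{\beta+o(1)}$. There are fixed maps $F_t$
such that
\[
X_v^0=v,\qquad
X_v^{t+1}=F_t\bigl(X_v^t,\{X_u^t: u\text{ is a neighbor of }v
\text{ at step }t+1\}\bigr).
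\]
We extend $F_t(x,N)\in\cX$ to all $x\in\cX$ and all multisets $N$ of views. The
extension is arbitrary, except that $F_t(x,N)=x$ when $|N|>\Delta$.

\head{Estimators.}
Let $H=\{h\in\mathbb R^k:\sum_ih_i=0\}$, with inner product
$\langle h,h'\rangle=\frac1k\sum_ih_ih'_i$ and norm $|\cdot|$. Let $e_i\in H$
have entry $k-1$ in position $i$ and $-1$ elsewhere. Then
$\langle e_i,h\rangle=h_i$ and $|e_i|^2=k-1$.

A \emph{source} on a finite set $\cY$ is the law $\mu$ of a pair
$(\sigma,y)\in[k]\times\cY$ in which $\sigma$ is uniform. An \emph{estimator}
is a map $f:\cY\to H$, and its \emph{gain} is
\[
\gain_\mu(f)=\E\bigl[2\langle e_\sigma,f(y)\rangle-|f(y)|^2\bigr]
=(k-1)-\E|e_\sigma-f(y)|^2 .
\]
So the gain is the amount by which $f$ improves on the mean squared error of
the zero estimator. Let $\mu_t$ be the empirical distribution of the $n$ pairs
$(\sigma(v),X_v^t)$. It is a random source on $\cX$.

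\medskip\noindent\textbf{Stage I: No Correlation}

\begin{theorem}\label{thm:stage1}
There is $\Phi\le n^{\beta'+s_1-1+o(1)}$ such that, for every fixed estimator
$f$ on $\cX$, we have $\Prob{\gain_{\mu_{t_1}}(f)>\Phi}\le e^{-m/2}$.
\end{theorem}

The estimator must be fixed before the partition and the snapshots are drawn.
Views contain identifiers, so in hindsight some estimator is always perfect.

\smallskip
\ideaproof (see App.~\ref{app:two} and~\ref{app:stage1}).
To an estimator at time $t+1$ we attach a fixed family of
$\exp(n^{\beta+o(1)})$ estimators at time $t$. If all of these have gain at
most $\Phi_t$, then the expected gain at time $t+1$ is at most about
$(1+\kappa)\Phi_t$. The randomness of the new snapshot adds at most
$m\,n^{-1+o(1)}$, except with probability $e^{-m}$. \qed

\noindent\textbf{Stage II: Slow Decay of the Errors}

\smallskip\noindent
A \emph{test} is a map $\varphi:\cX\to\{1,2\}$. For $i=1,2$, let
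$\miss_i^t(\varphi)$ be the fraction of nodes $v\in V_i$ with
$\varphi(X_v^t)\ne i$.

\begin{theorem}\label{thm:stage2}
For every fixed test $\varphi$, with probability at least $1-e^{-m/2}$,
\[
\miss_1^{t_1+t_2}(\varphi)+\miss_2^{t_1+t_2}(\varphi)\ \ge\ n^{-s_2-o(1)},
\]
where the $o(1)$ term does not depend on $\varphi$.
\end{theorem}

\ideaproof (see App.~\ref{app:stage2}).
We compare with an ideal node that knows nothing at time $t_1$ and is
afterwards told the community of everyone it meets. A second induction over
fixed tests shows that real nodes do essentially no better. In particular, the
contacts of the first $t_1$ steps cannot be exploited later. \qed

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}

\smallskip\noindent
(a) Given distinct labels $\ell_1,\dots,\ell_k$, let $\psi(x)=i$ if the output
on view $x$ is $\ell_i$, and let $\psi(x)=1$ if it is none of them. At most
$(|\cX|+1)^k$ maps $\psi$ arise in this way. By Theorem~\ref{thm:stage1},
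a.a.s.\ all the estimators $\sqrt\Phi\,e_{\psi(\cdot)}$ have gain at most
$\Phi$. If $\psi$ is correct on a fraction $a$ of the nodes, this gain equals
$2\sqrt\Phi\,(ka-1)-\Phi(k-1)$. Hence $a\le1/k+\sqrt\Phi/2=1/k+o(1)$.

(b) Given $\ell_1$, let $\varphi(x)=1$ exactly when the output on view $x$ is
$\ell_1$. There are at most $|\cX|+1$ such tests, so a.a.s.\ they all satisfy
the bound of Theorem~\ref{thm:stage2}. A node of $V_1\cup V_2$ missed by
$\varphi$ is an error for every choice of $\ell_2\ne\ell_1$. So there are at
least $(n/k)\,n^{-s_2-o(1)}$ errors. \qed

\section{Longer Messages}\label{sec:long}

With $n^\beta$-bit messages, Theorem~\ref{thm:lower} still requires
$(1-\beta-o(1))(\TKS+\THe)$ steps for a good labeling. A loss linear in $\beta$
is unavoidable in general.

\begin{theorem}\label{thm:long}
Let $k=2$, $np=1+1/\ln n$ and $nq=1-1/\ln n$. For each fixed $\beta\in(0,1)$,
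some $n^\beta$-bit protocol a.a.s.\ computes a good labeling in
$(1-\beta/6+o(1))(\TKS+\THe)$ steps.
\end{theorem}

\ideaproof (see App.~\ref{app:long}).
The vote is stopped early. The nodes that are still unsure are few enough to
obtain, by flooding, the labels of the nodes they met during Stage I. \qed

\section{Conclusions}

In the range (\ref{eq:range}), community detection with short messages takes
the sum of two times: one to build a correlation with the partition, and one to
classify each node from fresh contacts. Identifiers and unlimited memory do not
allow these two tasks to overlap to first order.

Our protocol uses the exact values of $p$ and $q$, and we prove only that it
fails with probability $o(1)$. We leave open whether the same time is possible
with unknown parameters. The thresholds for polynomial message lengths, and for
the edge-Markovian snapshots of \cite{CDGNS}, also remain open.

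\appendix

\section{Useful Tools}

In the appendices $n$ is large, and $C$ denotes a constant that depends only on
$k$ and may change from line to line.

We use a special case of Finner's inequality \cite{Fin}. Let $\phi_v\ge0$ be
functions of a family of independent random variables, and suppose that each
variable is an argument of at most two of the functions. Then
\begin{equation}\label{eq:finner}
\E\prod_v\phi_v\le\prod_v\bigl(\E\phi_v^2\bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:conc}
In a random graph with independent edges, let $\xi_v$ be a function of the
edges at $v$. Let $\theta>0$ satisfy $|\theta\xi_v|\le1$ for all $v$. Then,
with probability at least $1-e^{-m}$,
\[
\sum_v\xi_v\le\sum_v\E[\xi_v+\theta\xi_v^2]+2m/\theta .
\]
\end{lemma}

\proof By (\ref{eq:finner}) and the bound $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E e^{\frac\theta2\sum_v\xi_v}\le\prod_v\bigl(\E e^{\theta\xi_v}\bigr)^{1/2}
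\le e^{\frac\theta2\sum_v\E[\xi_v+\theta\xi_v^2]} .
\]
Now apply Markov's inequality. \qed

\begin{lemma}\label{lem:poisson}
Fix the partition. Let $N_v$ be a multiset that contains each $u\in V$,
including $v$, with independent $\Poi(p_{uv})$ multiplicity.
\begin{itemize}
\item[(i)] $N_v$ and the neighborhood of $v$ in a snapshot can be coupled so
that they differ with probability at most $np^2+p\le n^{-1+o(1)}$. Each of them
has more than $\Delta$ elements with probability at most $2^{-\Delta}$.
\item[(ii)] The size of $N_v$ is $\Poi(d)$. Given the size, its elements are
independent. Each is drawn uniformly from $V_{\sigma(v)}$ with probability
$\eps$, and uniformly from $V$ otherwise.
\end{itemize}
\end{lemma}

\proof Bernoulli and Poisson variables with the same mean $u$ can be coupled to
differ with probability at most $u^2$. Also, $v\in N_v$ has probability at most
$p$. The tail bound is Chernoff's, since $\Delta$ is at least six times the
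mean. Part (ii) follows from $p/d=(1-\eps)/n+\eps k/n$ and $q/d=(1-\eps)/n$.
\qed

\section{Proofs of the Protocol's Analysis}

We condition on the partition throughout this section. Put
$Q(x)=(1+1/\ln n)^2\|x\|^2+n^{-2}$.

\begin{lemma}\label{lem:collect}
Run {\sc collect}$(K)$ from a fixed vector $x$, and let $\zeta=S-\E S$. Then
$\E S=Kd\,(\Pi_0x+\eps\Pi_1x)$, and
\[
\E\|\zeta\|^2\le KdQ(x),\qquad
\E\|(\Pi_0+\Pi_1)\zeta\|^2\le\frac{2k}n\,KdQ(x),\qquad
\max_v\E\zeta_v^2\le kKdQ(x).
\]
\end{lemma}

\proof The matrix $(p_{uv})$ equals $d\,(\Pi_0+\eps\Pi_1)$, which gives the
mean. In one step, the contribution of $u$ to $S_v$ has variance at most
$p_{uv}\bigl((1+1/\ln n)^2x_u^2+n^{-2}\bigr)$. The contributions to a given
$S_v$ are independent. So the first bound follows from $\sum_vp_{uv}=d$, and
the third from $p_{uv}\le kd/n$.

The only dependence among all the contributions is between the two directions
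of one edge in one step. Hence
$\E(\sum_{v\in V_i}\zeta_v)^2\le2\sum_{v\in V_i}\E\zeta_v^2$. Since
$\|(\Pi_0+\Pi_1)\zeta\|^2=\frac k{n^2}\sum_i(\sum_{v\in V_i}\zeta_v)^2$, the
second bound follows. \qed

\subsection{Linear Growth: Proof of Theorem \ref{thm:growth}}\label{app:growth}

\emph{The schedule.} Let $\lambda=\ln(1+\kappa)$. Phase 1 gives
$\Lambda_1=1+\omega$ and $U_1\le1+2\omega^2/J\le3$. A growth update adds
$\lambda$ to $\ln\Lambda$, and it adds between $\lambda$ and
$(1+\omega^{-1/2})\lambda$ to $\ln U$. A centering update multiplies $\Lambda$
by $1-\eps\ge1/\ln^2n$, and it multiplies $U$ by at most $1+2\eps$. So it
changes both logarithms by $O(\eps\ln\ln n)$. By concavity,
\[
L\lambda\ \ge\ L\eps\ln(1+\eps d)\ \ge\ \eps\ln n/5 ,
\]
so this change is $o(L\lambda)$. Thus, if the first $r\ge1$ updates include $j$
growth updates, then uniformly in $r$,
\[
\ln\Lambda_r=\ln(1+\omega)+(1+o(1))j\lambda,\qquad
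\ln U_r=\ln U_1+(1+o(1))j\lambda .
\]
It follows that Phase 2 ends after at most $(1+o(1))\TKS$ growth updates, and
that for $1\le r\le\tau$,
\begin{equation}\label{eq:sched}
\Lambda_r^2\ge\omega^2(U_r/3)^{3/2},\qquad \Lambda_r,U_r\le n^{1+o(1)} .
\end{equation}
The centering updates take $o(\TKS)$ steps, because
$K_1/L\le1/L+1/(\eps dL)$ and $\eps dL\ge\ln n/5$. Phase 1 takes
$K_0=o(\TKS)$ steps, because $\TKS\ge\ln n/\kappa$ and $\TKS\to\infty$.

\smallskip\noindent\emph{The noise.}
Let $\zeta^r=x^r-\E[x^r\mid x^{r-1}]$. These vectors are martingale
differences. In conditional expectation, an $(\alpha,K)$-update multiplies
$\Pi_0x$, $\Pi_1x$ and $\Pi_2x$ by $1+\alpha Kd$, $1+\alpha K\eps d$ and $1$,
respectively. We prove by induction that, for $1\le r\le\tau$,
\begin{equation}\label{eq:noise}
\E\|\zeta^r\|^2\le U_r-U_{r-1},\qquad
\E\|(\Pi_0+\Pi_1)\zeta^r\|^2\le\frac{2k}n(U_r-U_{r-1}).
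\end{equation}
Suppose that this holds for all updates up to $r$, where $0\le r\le\tau$.
Recall that $\E\|x^0\|^2=1$ and $\E\|(\Pi_0+\Pi_1)x^0\|^2=k/n$. First,
$\E\|\Pi_2x^r\|^2\le U_r$. Next, by (\ref{eq:sched}),
\begin{equation}\label{eq:signal}
\E\left\|\frac{\Pi_1x^r}{\Lambda_r}-\Pi_1x^0\right\|^2
\le\frac{2k}n\sum_{l=1}^r\frac{U_l-U_{l-1}}{\Lambda_l^2}
\le\frac C{n\omega^2}\int_1^\infty u^{-3/2}\,du\le\frac C{n\omega^2}.
\end{equation}
For the mean there are two cases.

Suppose that centering is on. A product of consecutive factors $1+\alpha Kd$
vanishes if it includes a centering update. Otherwise it is at most
$(1+\omega/\eps)(1+\eps d)^L\le n^{1/4+o(1)}$. Hence
\begin{equation}\label{eq:meanA}
\E\|\Pi_0x^r\|^2\le n^{-1/2+o(1)}U_r .
\end{equation}

Suppose that centering is off, and let $\Lambda'_r$ be the product of the first
$r$ factors $1+\alpha Kd$. Bernoulli's inequality gives
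$\Lambda_r\le\Lambda_r'\le\Lambda_r^{1/\eps}$. Since $1-\eps<1/\ln^2n$, it
follows from (\ref{eq:sched}) that $\Lambda'_r=(1+O(1/\ln n))\Lambda_r$. The
computation (\ref{eq:signal}) also applies to $\Pi_0x^r/\Lambda'_r$. Therefore
\begin{equation}\label{eq:meanB}
\E\left\|\frac{\Pi_0x^r}{\Lambda_r}-\Pi_0x^0\right\|^2\le\frac C{n\omega^2}.
\end{equation}

In both cases,
\begin{equation}\label{eq:norm}
\E\|x^r\|^2\le(1+n^{-1/3})U_r+C\Lambda_r^2/n .
\end{equation}
If $r<\tau$, then $\Lambda_r^2/n<U_r/\omega$, and so
$\E Q(x^r)\le(1+\omega^{-1/2})U_r$. Lemma~\ref{lem:collect} and the definition
of $U_{r+1}$ now give (\ref{eq:noise}) for $r+1$. This completes the induction.

At $r=\tau$ we have $U_\tau\le\omega\Lambda_\tau^2/n$. The bound on
$\E\|x^\tau\|^2$ follows from (\ref{eq:norm}). The bound on
$\E\|\bar y-y^*\|^2$ follows from (\ref{eq:signal}), together with
(\ref{eq:meanA}) and $\eps\ge n^{-o(1)}$ in the first case, or with
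(\ref{eq:meanB}) and $1-\eps<1/\ln^2n$ in the second. Finally,
$\E\|x^r\|^2\le n^{1+o(1)}$ for all $r\le\tau$. So the probability that some
value leaves $[-n^2,n^2]$ is at most $n^{-2+o(1)}$. \qed

\subsection{Reading the Labels: Proof of Theorem \ref{thm:read}}\label{app:read}

If $K_0=1$, then $J=\kappa\ge\omega^8$ and
$R=O(1+\ln(1/\eps)/\ln\kappa)=o(\TKS)$. Otherwise $K_0\le2\omega^8/\kappa$ and
$R=O(\ln(e/\eps))$, so $RK_0=O(\ln n/(\omega\kappa))=o(\TKS)$.

The vectors $\bar y$ and $y^*$ are constant on each $V_i$. Call their values
$\bar y_i$ and $y_i^*$. Each $y_i^*$ is a centered Gaussian of variance $k-1$
or $k$, and $y_i^*-y_j^*$ is a centered Gaussian of variance $2k$ for $i\ne j$.
A Gaussian of variance at least $1$ lies within $\delta$ of an integer with
probability $O(\delta)$. Together with Theorem~\ref{thm:growth} and Markov's
inequality, this shows that a.a.s.:
\begin{itemize}
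\item the integers $\ell_i=\lfloor\omega^{1/4}y_i^*\rfloor$ are distinct and
lie in $[-\omega,\omega]$;
\item each $\omega^{1/4}y_i^*$ is farther than $2\omega^{-1/4}$ from every
integer;
\item $|\bar y_i-y_i^*|\le\omega^{-1/2}$ for all $i$, and
$nQ(x^\tau)/\Lambda_\tau^2\le\omega^2$.
\end{itemize}
Condition on such an outcome of Phases 1 and 2. A node $v\in V_i$ then takes
the label $\ell_i$ whenever $|y_v-\bar y_i|\le\omega^{-1/2}$.

The $R$ estimates of $v$ are independent. By Lemma~\ref{lem:collect}, each has
mean $\bar y_i$ and variance at most $k\omega^2/J$. Since $J\ge\omega^8$, each
deviates by more than $\omega^{-1/2}$ with probability at most
$k\omega^3/J\le J^{-1/2}/4$. The median does so with probability at most
\[
2^R\bigl(J^{-1/2}/4\bigr)^{R/2}=J^{-R/4}\le\eps J^{-1/4}\le\eps/\omega^2 .
\]
Markov's inequality concludes the proof. \qed

\subsection{Majority Rule: Proof of Theorem \ref{thm:vote}}\label{app:vote}

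Let $\ell_1,\dots,\ell_k$ be labels that witness the error bound for $z$. Put
$\delta=\eps np/\omega$, $a=np/k-\delta$ and $b=nq/k+\delta$. Fix $v\in V_i$
and a label $\ell\ne\ell_i$. The sum of $p_{uv}$ over the nodes $u$ with
$z_u=\ell_i$ is at least $a$. The sum over those with $z_u=\ell$ is at most
$b$. Let $Y$ be the number of times $v$ receives $\ell_i$ minus the number of
times it receives $\ell$. By independence, for $\theta\ge0$,
\begin{equation}\label{eq:mgf}
\E e^{-\theta Y}\le\exp\bigl(T\,[a(e^{-\theta}-1)+b(e^\theta-1)]\bigr).
\end{equation}
We have $n(p-q)/k=\eps d$ and $\delta\le k\eps d/\omega$. Hence
\[
a-b=(1-O(1/\omega))\,\frac{n(p-q)}k,\qquad
\sqrt a+\sqrt b\le(1+O(\omega^{-1/2}))\sqrt{\frac nk}\,(\sqrt p+\sqrt q).
\]
So $a>b>0$ and $(\sqrt a-\sqrt b)^2\ge(1-O(\omega^{-1/2}))D$. Taking
$e^\theta=\sqrt{a/b}$ in (\ref{eq:mgf}) gives
$\Prob{Y\le0}\le\exp(-T(\sqrt a-\sqrt b)^2)$. Now sum over the $n$ nodes and
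the at most $2\omega+1$ labels. \qed

\section{Proofs of the Lower Bound}

Let $\cK$ be the convex hull of $e_1,\dots,e_k$. It contains $0$. Projecting
the values of an estimator onto $\cK$ cannot decrease its gain, whatever the
source. For $h\in\cK$ we have $|h|^2\le k$ and
\begin{equation}\label{eq:bounded}
\bigl|\,2h_i-|h|^2\,\bigr|\le3\sqrt k\,|h|\le3k .
\end{equation}
In this section $\|f\|^2$ denotes $\E|f|^2$ under the source at hand.

\subsection{Combining Two Sources}\label{app:two}

Let $\mu$ and $\nu$ be sources on $\cY_1$ and $\cY_2$. The source $\mu*\nu$ on
$\cY_1\times\cY_2$ draws $\sigma$ uniformly, and then draws the two
observations independently from $\mu(\cdot\mid\sigma)$ and
$\nu(\cdot\mid\sigma)$.

\begin{lemma}\label{lem:two}
There are $C_0,\eta_0>0$, depending only on $k$, with the following property.
Let $0<\eta\le\eta_0$, let $M=\lceil\eta^{-2}\rceil$, and let $g$ be an
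estimator on $\cY_1\times\cY_2$. There are families $\cF_1$ and $\cF_2$ of
estimators on $\cY_1$ and $\cY_2$, \emph{depending only on $g$ and $\eta$},
each of size at most $(k|\cY_1||\cY_2|)^{2M}$, such that the following holds
for all sources $\mu,\nu$ and all $\Phi'\ge0$ and $0\le\Phi''\le\eta^4$. If
$\gain_\mu\le\Phi'$ on $\cF_1$ and $\gain_\nu\le\Phi''$ on $\cF_2$, then
\[
\gain_{\mu*\nu}(g)\le(1+C_0\eta)(\Phi'+\Phi'').
\]
\end{lemma}

\proof We may assume that $g$ takes values in $\cK$. We build the families in
the course of the proof.

\smallskip\noindent\emph{Sampling.}
Let $(f_a)_{a\in A}$ be a finite list of estimators, and let $c>0$. Its
\emph{$c$-samples} are the $|A|^M$ estimators
$\frac cM(f_{a_1}+\dots+f_{a_M})$. Suppose that they all have gain at most
$\Psi$ under some source. Give $a$ \emph{any} distribution on $A$, and let
$\bar f=\E_af_a$. Averaging the gain over independent $a_1,\dots,a_M$ with this
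distribution gives
\begin{equation}\label{eq:sample}
2\,\E\langle e_\sigma,\bar f\rangle\le\Psi/c
+c\bigl(\|\bar f\|^2+\eta^2\,\E_a\|f_a\|^2\bigr).
\end{equation}
The distribution of $a$ may depend on the sources, while the set of $c$-samples
does not.

\smallskip\noindent\emph{Decomposition.}
Let $(\sigma,x)\sim\mu$ and $(\sigma',y)\sim\nu$ be independent, and put
$G=\E|g(x,y)|^2$. The source $\mu*\nu$ is obtained from this law by the density
$k\mathbf 1_{\sigma=\sigma'}$. For $g=g(x,y)$, define the $k\times k$ matrix
$W_{x,y}$ by
\[
k\mathbf 1_{i=j}\,(2g_i-|g|^2)=2g_i+2g_j-|g|^2+W_{x,y}(i,j).
\]
Its rows and columns sum to zero, so they belong to $H$. Its entries are at
most $C|g(x,y)|$ in absolute value. We have
\begin{equation}\label{eq:decomp}
\gain_{\mu*\nu}(g)=2\,\E g_\sigma+2\,\E g_{\sigma'}-G
+\E W_{x,y}(\sigma,\sigma').
\end{equation}

\smallskip\noindent\emph{The linear terms.}
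Let $g'(x)=\E_yg(x,y)$ and $g''(y)=\E_xg(x,y)-\E g$. The functions $g'$, $g''$
and $g-g'-g''$ are orthogonal, so $\|g'\|^2+\|g''\|^2\le G$. Since
$\E e_{\sigma'}=0$, we have $\E g_\sigma=\E\langle e_\sigma,g'\rangle$ and
$\E g_{\sigma'}=\E\langle e_{\sigma'},g''\rangle$.

Let $c>0$ be a number depending only on $k$ and $\eta$, to be chosen below. Put
in $\cF_1$ the $c$-samples of the list $g(\cdot,y_0)$, indexed by $y_0$. Put in
$\cF_2$ the $c$-samples of the list $g(x_0,\cdot)-g(x_0,y_0)$, indexed by
$(x_0,y_0)$. Let $(x_0,y_0)$ be an independent copy of $(x,y)$. Then the two
lists have means $g'$ and $g''$, and their mean squared norms are at most $G$
and $2G$. By (\ref{eq:sample}),
\begin{equation}\label{eq:linear}
2\,\E g_\sigma+2\,\E g_{\sigma'}\le(\Phi'+\Phi'')/c+c\,(1+3\eta^2)\,G .
\end{equation}

\smallskip\noindent\emph{The bilinear term.}
Let $h(x)=\E_{\sigma',y}W_{x,y}(\cdot,\sigma')\in H$, so that the last term of
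(\ref{eq:decomp}) is $\E\langle e_\sigma,h(x)\rangle$. Let
$w(x)=\E_y|g(x,y)|^2\le k$. For each $x_0\in\cY_1$ and $i\in[k]$, put in
$\cF_2$ the two estimators $y\mapsto\pm\eta W_{x_0,y}(i,\cdot)$. Their gains
are at most $\Phi''$, so
\[
2|h_i(x_0)|\le\Phi''/\eta+C\eta\,w(x_0).
\]
Squaring, and using $\Phi''\le\eta^4$ and $\E w^2\le kG$, we get
$\|h\|^2\le C\eta^2(\Phi''+G)$.

Now put in $\cF_1$ the $(1/\eta)$-samples of the list
$x\mapsto W_{x,y_0}(\cdot,j)$, indexed by $(j,y_0)$. When $(j,y_0)\sim\nu$,
this list has mean $h$ and mean squared norm at most $CG$. By
(\ref{eq:sample}), for a constant $C_1$ depending only on $k$,
\begin{equation}\label{eq:bilinear}
\E\langle e_\sigma,h(x)\rangle
\le\eta\Phi'+\eta^{-1}\bigl(\|h\|^2+C\eta^2G\bigr)
\le C_1\eta\,(\Phi'+\Phi''+G).
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Choose $c=(1-C_1\eta)/(1+3\eta^2)$, which is positive if $\eta_0$ is small.
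Insert (\ref{eq:linear}) and (\ref{eq:bilinear}) into (\ref{eq:decomp}). The
terms in $G$ cancel, and what remains is
$(1/c+C_1\eta)(\Phi'+\Phi'')\le(1+C_0\eta)(\Phi'+\Phi'')$. Finally,
$|\cF_1|\le|\cY_2|^M+(k|\cY_2|)^M$ and
$|\cF_2|\le(|\cY_1||\cY_2|)^M+2k|\cY_1|$. Both are within the stated bound.
\qed

For a source $\mu$ on $\cX$, define the source $\mu^\eps$ as follows. Given
$\sigma$, it draws $x$ from $\mu(\cdot\mid\sigma)$ with probability $\eps$, and
from the marginal law of $x$ under $\mu$ otherwise. This preserves $\|f\|^2$
and multiplies $\E\langle e_\sigma,f\rangle$ by $\eps$. Hence
\begin{equation}\label{eq:channel}
\gain_{\mu^\eps}(f)=\eps^2\,\gain_\mu(f/\eps).
\end{equation}
Let $\mu^{(0)}=\mu$ and $\mu^{(j)}=\mu^{(j-1)}*\mu^\eps$.

\begin{lemma}\label{lem:many}
Let $\eta$ and $M$ be as in Lemma~\ref{lem:two}, let $0\le j\le\Delta$, and let
$g$ be an estimator on $\cX^{j+1}$. There is a family $\cF$ of at most
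$(2k|\cX|^{\Delta+1})^{2Mj}$ estimators on $\cX$, depending only on $g$, $\eta$
and $\eps$, such that the following holds for every source $\mu$ and every
$0\le\Psi\le\eta^4$. If $\gain_\mu\le\Psi$ on $\cF$, then
\[
\gain_{\mu^{(j)}}(g)\le(1+C_0\eta)^j(1+j\eps^2)\,\Psi .
\]
\end{lemma}

\proof For $j=0$, take $\cF=\{g\}$. For $j\ge1$, apply Lemma~\ref{lem:two} with
$\cY_1=\cX^j$ and $\cY_2=\cX$. Let $\cF$ consist of the families given by
induction for the members of $\cF_1$, together with $f/\eps$ for all
$f\in\cF_2$. The size bound follows. By induction and (\ref{eq:channel}), we
may take $\Phi'=(1+C_0\eta)^{j-1}(1+(j-1)\eps^2)\Psi$ and $\Phi''=\eps^2\Psi$.
\qed

\subsection{No Correlation: Proof of Theorem \ref{thm:stage1}}\label{app:stage1}

Set
\[
\eta=\frac1{\Delta(t_1+t_2)},\qquad \theta=\frac\eta{9k},\qquad
\rho=\frac{20km}{\eta n},\qquad A=\frac{(1+C_0\eta)^\Delta}{1-\eta}.
\]
Then $\eta\to0$, $\eta\ge n^{-o(1)}$, $\rho=n^{\beta'-1+o(1)}$ and
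$A^{t_1}=O(1)$. Define
\[
\Phi_0=\rho,\qquad \Phi_{t+1}=A(1+\kappa)\Phi_t+\rho,\qquad \Phi=\Phi_{t_1}.
\]
Since $(1+\kappa)^{t_1}\le n^{s_1+o(1)}$, we have
$\Phi_t\le\Phi\le n^{\beta'+s_1-1+o(1)}\le\eta^4$ for all $t\le t_1$. Put
\[
\Xi=(\Delta+1)(2k|\cX|^{\Delta+1})^{2M\Delta},\qquad \pi_t=(2\Xi)^te^{-m}.
\]
As $\ln\Xi\le n^{\beta+o(1)}$, we have $\pi_t\le e^{-m/2}$ for all
$t\le t_1+t_2$. We prove by induction on $t\le t_1$ that
\begin{equation}\label{eq:ind}
\Prob{\gain_{\mu_t}(f)>\Phi_t}\le\pi_t\qquad\text{for every fixed estimator }f.
\end{equation}
It suffices to treat $f$ with values in $\cK$.

\smallskip\noindent\emph{Time $0$.}
Let $\xi_v=2\langle e_{\sigma(v)},f(v)\rangle-|f(v)|^2$. By (\ref{eq:bounded}),
$|\theta\xi_v|\le1$ and $\theta\xi_v^2\le\eta|f(v)|^2$. Suppose first that the
$\sigma(v)$ are independent and uniform. Then $\E\xi_v=-|f(v)|^2$, so
$\E e^{\theta\xi_v}\le1$. Hence $\sum_v\xi_v>2m/\theta$ has probability at most
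$e^{-2m}$. Equal community sizes are the most likely of at most $(n+1)^k$
possibilities. So conditioning on them multiplies this probability by at most
$(n+1)^k\le e^m$. Since $2m/(\theta n)\le\rho$, this proves (\ref{eq:ind}) for
$t=0$.

\smallskip\noindent\emph{From $t$ to $t+1$.}
For $0\le j\le\Delta$, define
\[
g^{j}(x_0,x_1,\dots,x_j)=(1-\eta)\,f\bigl(F_t(x_0,\{x_1,\dots,x_j\})\bigr).
\]
Let $\cF$ be the union of the families that Lemma~\ref{lem:many} attaches to
$g^0,\dots,g^\Delta$. It is a deterministic family of size at most $\Xi$. By
induction, except with probability $\Xi\pi_t$, all its members have gain at
most $\Phi_t$ under $\mu_t$. Condition on a partition and on snapshots
$1,\dots,t$ for which this holds.

Let $f_v=f(X_v^{t+1})$ and
$\xi_v=2\langle e_{\sigma(v)},f_v\rangle-|f_v|^2$. Each $\xi_v$ is a function
of the edges at $v$ in the next snapshot. By (\ref{eq:bounded}),
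\[
\xi_v+\theta\xi_v^2\le2\langle e_{\sigma(v)},f_v\rangle-(1-\eta)|f_v|^2
=\frac{2\langle e_{\sigma(v)},(1-\eta)f_v\rangle-|(1-\eta)f_v|^2}{1-\eta}.
\]
We bound the expectation of the right side for a uniformly random node $v$.
Replace the neighborhood of $v$ by $N_v$, and discard the event $|N_v|>\Delta$.
By Lemma~\ref{lem:poisson}(i) and (\ref{eq:bounded}), this costs at most
$n^{-1+o(1)}$. Given $|N_v|=j$, list the elements of $N_v$ in random order. By
Lemma~\ref{lem:poisson}(ii), the community of $v$, its view at time $t$, and
the views of these $j$ nodes have joint law exactly $\mu_t^{(j)}$. Hence
\[
\frac1n\sum_v\E[\xi_v+\theta\xi_v^2]
\le\sum_{j\le\Delta}\frac{e^{-d}d^j}{j!}\,
\frac{\gain_{\mu_t^{(j)}}(g^j)}{1-\eta}+n^{-1+o(1)}
\le A(1+\eps^2d)\,\Phi_t+n^{-1+o(1)} .
\]
By Lemma~\ref{lem:conc}, except with probability $e^{-m}$,
\[
\gain_{\mu_{t+1}}(f)\le A(1+\kappa)\Phi_t+n^{-1+o(1)}+\frac{18km}{\eta n}
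\le\Phi_{t+1}.
\]
The total failure probability is at most $\Xi\pi_t+e^{-m}\le\pi_{t+1}$. \qed

\subsection{Slow Decay: Proof of Theorem \ref{thm:stage2}}\label{app:stage2}

We keep $\eta,\rho,\Xi,\pi_t$ as above. For $i=1,2$ and $v\in V_i$, let $P_i$
be the law of the pair $y=(y_1,y_2)$ that counts the elements of $N_v$ in $V_1$
and in $V_2$. Thus $P_1=\Poi(np/k)\otimes\Poi(nq/k)$, and $P_2$ has the two
factors swapped. For weights $w_1,w_2\ge0$, define
\[
\cR_0(w_1,w_2)=\min\{w_1,w_2\},\qquad
\cR_{j+1}(w_1,w_2)=\sum_y\cR_j\bigl(w_1P_1(y),w_2P_2(y)\bigr).
\]
This is the Bayes risk of testing $P_1$ against $P_2$ from $j$ independent
samples.

Let $0\le j\le t_2$ and $t=t_1+j$. We claim that, for every fixed test
$\varphi$, except with probability $\pi_t$, the following holds
\emph{simultaneously for all} $w_1,w_2\ge0$:
\begin{equation}\label{eq:risk}
\sum_{i=1}^2w_i\,\miss_i^t(\varphi)\ \ge\
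\tfrac12(1-\eta)^j\,\cR_j(w_1,w_2)-j\rho\,(w_1+w_2).
\end{equation}

\smallskip\noindent\emph{The case $j=0$.}
Let $f(x)=\frac1{4k}(e_1-e_2)\mathbf 1_{\varphi(x)=1}$. Since
$|e_1-e_2|^2=2k$,
\[
\gain_{\mu_{t_1}}(f)\ge
\frac{1-\miss_1^{t_1}(\varphi)-\miss_2^{t_1}(\varphi)}{2k}-\frac1{8k}.
\]
By (\ref{eq:ind}), except with probability $\pi_{t_1}$, this gain is at most
$\Phi<1/(8k)$. Then the two missed fractions sum to at least $1/2$, which gives
(\ref{eq:risk}).

\smallskip\noindent\emph{From $j$ to $j+1$.}
For a multiset $N$ of views, let $\varphi_N(x)=\varphi(F_t(x,N))$. These tests
form a deterministic family of size at most $(|\cX|+1)^\Delta+1\le\Xi$. Except
with probability $\Xi\pi_t$, they all satisfy (\ref{eq:risk}) at time $t$.
Condition on a partition and on snapshots $1,\dots,t$ for which this holds.

Let $a_i$ be the expectation of $\miss_i^{t+1}(\varphi)$ when the neighborhood
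of each $v$ is replaced by $N_v$. Given the counts $y$, the multiset $N_v$
consists of $y_1$ uniform elements of $V_1$, of $y_2$ uniform elements of
$V_2$, and of the remaining nodes with $\Poi(q)$ multiplicities. This
conditional law is the same for all $v\in V_1\cup V_2$. Let $\nu_y$ be the
resulting law of the multiset of views at time $t$. Applying (\ref{eq:risk})
with the weights $w_iP_i(y)$, we get
\begin{align*}
\sum_{i=1}^2w_ia_i
&=\sum_y\E_{N\sim\nu_y}\sum_{i=1}^2w_iP_i(y)\,\miss_i^t(\varphi_N)\\
&\ge\tfrac12(1-\eta)^j\,\cR_{j+1}(w_1,w_2)-j\rho\,(w_1+w_2).
\end{align*}
For $i=1,2$, apply Lemma~\ref{lem:conc} with $\eta$ in place of $\theta$,
taking $\xi_v=-1$ if $v\in V_i$ and $\varphi(X_v^{t+1})\ne i$, and $\xi_v=0$
otherwise. Together with Lemma~\ref{lem:poisson}(i), this gives
$\miss_i^{t+1}(\varphi)\ge(1-\eta)a_i-\rho$ for both $i$, except with
probability $2e^{-m}$. This event does not involve the weights, and it implies
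(\ref{eq:risk}) for $j+1$. The total failure probability is at most
$\Xi\pi_t+2e^{-m}\le\pi_{t+1}$. This proves the claim.

\smallskip\noindent\emph{The Bayes risk.}
Let $a=t_2np/k$ and $b=t_2nq/k$. A sequence of $t_2$ samples whose two total
counts are equal has the same probability under $P_1$ and under $P_2$. Hence
\[
\cR_{t_2}(1,1)\ge\sum_{l\ge0}e^{-a-b}\frac{(ab)^l}{(l!)^2}
=e^{-(\sqrt a-\sqrt b)^2}\sum_{l\ge0}\Prob{\Poi(\sqrt{ab})=l}^2
\ge\frac{e^{-t_2D}}{4(2\sqrt{ab}+1)} .
\]
The last step is the Cauchy--Schwarz inequality, since at least half of the
Poisson mass lies on $l\le2\sqrt{ab}$. Therefore
$\cR_{t_2}(1,1)\ge n^{-s_2-o(1)}$. Moreover, $(1-\eta)^{t_2}=1-o(1)$, and
$t_2\rho\le n^{\beta'-1+o(1)}$ with $\beta'-1<-s_2$. So (\ref{eq:risk}) with
$j=t_2$ and $w_1=w_2=1$ proves the theorem. \qed

\section{Longer Messages: Proof of Theorem \ref{thm:long}}\label{app:long}

Here $d=1$ and $\eps=1/\ln n$, so $\TKS=(1+o(1))\ln^3n$ and
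$\THe=(2+o(1))\ln^3n$. Let $\gamma=\beta/4$. The protocol is as follows.
\begin{enumerate}
\item Run Stage I of Section~\ref{sec:protocol}, padded if necessary to at
least $\TKS$ steps. Each node records its contacts with other nodes.
\item Run Phase 4 for $T=\lceil(1-\gamma)\THe\rceil$ steps, and call its output
\emph{provisional}. A node is \emph{sure} if its most frequent label leads
every other label by more than $\gamma\eps T$. A sure node keeps this label.
\item The unsure nodes flood their identifiers. Then, for each contact it had
with an unsure node in Stage I, each node floods a report with the two
identifiers, the time, and its own provisional label. An unsure node adds the
labels reported to it to its counts from Phase 4, and it outputs the most
frequent label.
\end{enumerate}

Condition on an outcome of Stage I that satisfies the conclusion of
Theorem~\ref{thm:read}. Fix $v\in V_i$ and $\ell\ne\ell_i$, and let $Y$ be as
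in App.~\ref{app:vote}. For a constant $c>0$, (\ref{eq:mgf}) gives
$\E e^{-c\eps Y}\le n^{(1-\gamma)(c^2-2c)+o(1)}$. Taking $c=1-u$, for a
constant $u<1$, we get
\[
\Prob{Y\le u\eps T}\le n^{-(1-\gamma)(1-u)^2+o(1)} .
\]
Take $u=-\gamma$. Since $(1-\gamma)(1+\gamma)^2>1$, a.a.s.\ every sure node is
correct. Taking $u=\gamma$ shows that a.a.s.\ at most $n^{3\gamma+o(1)}$ nodes
are unsure.

A.a.s., each node has at most $n^{o(1)}$ contacts in Stage I, and no pair meets
more than twice. So all the flooded items fit in $n^{3\gamma+o(1)}=o(n^\beta)$
bits, and each node can forward everything it knows. Flooding a.a.s.\ takes
$O(\ln^2n)$ steps. Indeed, by Chernoff's bound, in each window of $C\ln n$
steps the set of nodes holding an item doubles or becomes $V$, except with
probability $n^{-3}$.

It remains to check the unsure nodes. By the case $u=0$ and (\ref{eq:finner}),
four given nodes all have wrong provisional labels with probability at most
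$n^{-2(1-\gamma)+o(1)}$. So a.a.s.\ each node met at most three such nodes in
Stage I, and at most six of the reports sent to it are wrong. Let $Y'$ be the
number of Stage I contacts of $v$ inside its community minus the number
outside. Then the final lead of $\ell_i$ over $\ell$ is at least $Y+Y'-12$.

Now remove the conditioning. The computation (\ref{eq:mgf}) gives
$\E e^{-\eps Y'}\le n^{-1/2+o(1)}$. The variable $Y'$ is determined by Stage I,
and the conditional expectation of $e^{-\eps Y}$ is at most
$n^{-(1-\gamma)+o(1)}$ whenever Stage I succeeds. So the probability that
Stage I succeeds and $Y+Y'\le12$ is at most $n^{-3/2+\gamma+o(1)}$. A union
bound over $v$ and $\ell$ shows that the labeling is a.a.s.\ good. The total
time is $(3-2\gamma+o(1))\ln^3n=(1-\beta/6+o(1))(\TKS+\THe)$. \qed

\end{document}
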